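# Randomly Initialized Riemannian Gradient Descent Can Fail under an Arbitrarily Small Restricted Isometry Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Riemannian gradient descent with a constant stepsize on the manifold of positive semidefinite matrices of rank $r$. Hou, Li and Zhang analyzed its global behavior for population losses and left the finite-sample case open. We show that the extension is false in the isometry case and true in a weak isometry case. For every stepsize in $(0,1)$ and every $\delta>0$, there is a matrix sensing problem of rank four, with condition number one and isometry constant $\delta$, on which the algorithm has an attracting periodic orbit far from the ground truth. At rank six, there are problems with restricted isometry constant $\delta$ on which such an orbit attracts a random initialization with probability bounded away from zero as $n\to\infty$. For a Gaussian initialization of large enough constant scale, this probability is arbitrarily close to one. On the other hand, one extra measurement, the trace, removes the failure at every rank. With it, $O(n)$ Gaussian measurements and $O(\log n+\log\frac1\epsilon)$ iterations give an $\epsilon$-accurate solution with high probability.

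## 1 Introduction

Let $\mathcal M_r$ be the manifold of real $n\times n$ positive semidefinite matrices of rank $r$. To recover $X\in\mathcal M_r$ from linear measurements $T(X)$, one solves

$$\min_{Z\in\mathcal M_r} f(Z)=\tfrac12\|T(Z)-T(X)\|_2^2. \tag{1}$$

A standard method is Riemannian gradient descent, called projected gradient descent (PGD) in [8]:

$$Z_{k+1}=\Phi(Z_k):=\mathcal R\big(Z_k-\alpha\,\mathcal P_{Z_k}\nabla f(Z_k)\big). \tag{2}$$

Here $\mathcal P_Z$ projects onto the tangent space, and $\mathcal R$ maps a matrix to the nearest point of $\overline{\mathcal M_r}$.

Hou, Li and Zhang [8] observed that (2) converges quickly from a random initialization. Under assumptions on the trajectory, they proved an $O(\log n+\log\frac1\epsilon)$ bound for two population losses. The first is the *isometry case* $\frac12\|Z-X\|_F^2$. The second is a rank-one *weak isometry case*, which has an extra term proportional to $(\operatorname{tr}Z-\operatorname{tr}X)^2$. They also identified *spurious critical points* on the boundary of $\mathcal M_r$, which are obtained by deleting eigencomponents of $X$.

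They proposed to treat finite-sample losses, such as those with the restricted isometry property (RIP), as small perturbations of the population loss. They left open whether the escape from the spurious points survives such a perturbation. This paper answers that question.

**Theorem** *(Informal version of Theorems 2.1 and 2.2). No RIP constant, however small, guarantees that the randomly initialized PGD converges, even when the rank is fixed and $X$ is an orthogonal projector. The iterates can cycle forever near a spurious critical point, with probability arbitrarily close to one.*

**Theorem** *(Informal version of Theorem 2.3). If the trace term is added to the loss, a small RIP constant does guarantee convergence in $O(\log n+\log\frac1\epsilon)$ iterations, at every rank and with no assumption on the trajectory.*

### 1.1 Comparison and challenges

**Guarantees under the RIP.** The known results point the other way. With a small RIP constant:

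- singular value projection converges linearly [10];
- the factorized loss has no spurious local minima [2];
- factorized gradient descent succeeds from a small random initialization [17];
- Riemannian gradient descent succeeds from a spectral initialization [18] (see [3] for Gaussian measurements at optimal sample size in $n$ and $r$).

The RIP thresholds in these results depend at most on the rank and the condition number. Our examples rule out every such threshold for the randomly initialized PGD.

**Known failures.** Convergence to a nonstationary boundary point is exhibited in [8, 9, 14] from specially chosen initial points, and modified algorithms that prevent it are given in [14, 15]. For the population loss, [9] shows that the gradient flow and a varying-stepsize version of (2) almost surely avoid the spurious points of rank $r-1$. The failure found here occurs on an open set of initial points, and the loss is arbitrarily close to the population loss.

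**Slow escape versus no escape.** Euclidean gradient descent with a small stepsize almost surely avoids strict saddles [13], although it may need exponential time [7]. Logarithmic bounds are known for rank-one phase retrieval [5, 12]. In our examples the iterates never escape. The difficulty is that every step of the orbit expands some direction by a very large factor. These expansions must be cancelled by a perturbation of the loss that is small, quadratic and independent of time.

### 1.2 Insights and discussions

**A small eigenvalue is an amplifier.** The derivative of (2) involves the pseudoinverse of $Z$. When an eigenvalue of $Z$ is tiny, a tiny perturbation of the loss can act on the corresponding eigenvector with any prescribed gain. That eigenvector can then serve as a feedback controller for the others. It cannot control itself, so we use two such eigenvectors in turn. Stabilizing a periodic orbit by small feedback is an idea of Ott, Grebogi and Yorke [16], and periodic output feedback is classical in control [1]. Here the controller has to be encoded in a fixed least squares loss.

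**Isometry versus weak isometry.** The trace term keeps the eigenvalues of $Z_k$ away from zero. This removes the amplifier and leaves only ordinary saddles. Thus the weak isometry case, which looks like the harder one, is the one that is stable under perturbation.

### 1.3 Organization of this paper

Section 2 states the results. Section 3 constructs the periodic orbit. Section 4 proves the two results on random initialization, and Section 5 discusses limitations. Three auxiliary lemmas are proved in Appendix A.

## 2 Main results

### 2.1 Preliminaries

**Notations.** The space of symmetric matrices on a Euclidean space $V$ is $\mathbb S(V)$, with the Frobenius norm $\|\cdot\|$. Linear maps carry the operator norm. We write $[u]=uu^\top$ and $[u,v]=uv^\top+vu^\top$. For $Z\in\mathcal M_r$, let $P$ be the projector onto its column space, $P^\perp=I-P$, and $Z^\dagger$ its pseudoinverse. The projection onto the tangent space $T_Z$ is $\mathcal P_ZW=W-P^\perp WP^\perp$. A matrix $W$ is *normal* at $Z$ if $\mathcal P_ZW=0$.

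The operator $T$ has the $(q,\delta)$-RIP if
$$(1-\delta)\|W\|^2\le\|T(W)\|_2^2\le(1+\delta)\|W\|^2$$
for all symmetric $W$ of rank at most $q$.

**The optimization technique.** Put $\rho=1-\alpha$ and $T^*T=I+\mathcal B$. For the loss (1), the iteration reads

$$\Phi(Z)=\mathcal R(Y),\qquad Y=\rho Z+\alpha\mathcal P_ZE(Z),\qquad E(Z)=X+\mathcal B(X-Z). \tag{3}$$

Any self-adjoint $\mathcal B$ with $I+\mathcal B\succeq0$ arises in this way, from $T=(I+\mathcal B)^{1/2}$.

Since $P^\perp YP^\perp=0$, the matrix $Y$ has at most $r$ positive eigenvalues, and $\mathcal R(Y)$ is its positive part. We call $Z$ *regular* if $Y$ has exactly $r$ positive eigenvalues. Near such a $Y$, the map $\mathcal R$ is the smooth truncation to the $r$ largest eigenvalues. All iterates considered below are regular, so conventions at rank-deficient points play no role.

A periodic orbit is *attracting* if the product of the derivatives of $\Phi$ over one period has spectral radius less than one. Its basin is then open.

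**Initialization.** In the *general random distribution* of [8], $Z_0=U\Sigma U^\top$. Here $U$ is a uniformly random orthonormal $r$-frame, and $\Sigma$ is an independent diagonal matrix with i.i.d. entries uniform on $[C_1,C_2]$. The *Gaussian initialization of scale $\lambda$* is $Z_0=\frac\lambda nGG^\top$, where $G\in\mathbb R^{n\times r}$ has i.i.d. standard normal entries.

### 2.2 Statement of main results

**Main result 1: An attracting orbit for a nearly isometric operator.**

**Theorem 2.1.** *Let $\alpha,\delta\in(0,1)$, $r\ge4$ and $n\ge r+1066$. Let $X$ be an orthogonal projector of rank $r$. There is an operator $T$ with the $(n,\delta)$-RIP for which the PGD has an attracting orbit of period $12$. The orbit lies within distance $\delta$ of a spurious critical point of rank $r-4$, and at distance at least $2$ from $X$.*

Attracting orbits persist under small perturbations, so the failure occurs for an open set of pairs $(T,\alpha)$.

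**Main result 2: Failure from a random initialization.**

**Theorem 2.2.** *Let $\alpha,\delta\in(0,1)$, $r\ge6$ and $q\ge1$. For all large $n$ and every orthogonal projector $X$ of rank $r$, there is an operator $T$ with the $(q,\delta)$-RIP for which the PGD has an orbit as in Theorem 2.1. The probability $\pi_n$ that the PGD converges to this orbit satisfies the following.*

1. *For the general random distribution with any $0\le C_1<C_2$, we have $\liminf_n\pi_n>0$.*
2. *For every $\eta>0$ there is $\lambda_0$ such that $\liminf_n\pi_n\ge1-\eta$ for the Gaussian initialization of any scale $\lambda\ge\lambda_0$ outside a countable set. The same holds for the general random distribution when $[C_1,C_2]$ is a short enough interval around such a $\lambda$.*

**Main result 3: Global convergence with one trace measurement.** For $\theta>0$, let

$$f_\theta(Z)=\tfrac12\|T(Z)-T(X)\|_2^2+\tfrac\theta2(\operatorname{tr}Z-\operatorname{tr}X)^2. \tag{4}$$

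This is (1) with the extra measurement matrix $\sqrt\theta I$. For $r=1$ and isometric $T$, it is the weak isometry loss of [8] up to normalization.

**Theorem 2.3.** *Fix $\theta>0$, $d_1\ge\dots\ge d_r>0$ and $0<C_1<C_2<C_1+\frac1r\sum_id_i$. For every small enough $\alpha>0$ there are $\delta_0,C>0$, independent of $n>r$, such that the following holds. Let $X$ have nonzero eigenvalues $d_1,\dots,d_r$, let $T$ have the $(2,\delta_0)$-RIP, and let $p\in(0,\frac12)$. Run the PGD on $f_\theta$ from the general random distribution. Then, with probability at least $1-p$,*
$$\|Z_k-X\|\le(1-\alpha/2)^{k-k_0}\qquad\text{for all }k\ge k_0:=C\log(n/p).$$

Gaussian measurements have the $(2,\delta_0)$-RIP with high probability once their number exceeds a constant times $n$ [4]. The trace is known in advance for density matrices, for example.

### 2.3 Sketch of proof

We call the eigenvectors of $Z$ with positive eigenvalue its *columns*.

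**The orbit.** One column overshoots at each step and oscillates with period two. It drives a smaller column through twelve linearly independent states. A small linear operator can read these states and prescribe any periodic forcing at a still smaller scale.

**The feedback.** The forcing makes two further columns alternately tiny. Each one annihilates part of the linearized dynamics in six steps.

**The basin.** A slightly negative eigenvalue of $E(Z)$ on most of $\mathbb R^n$ makes a random column space jump into a fixed low-dimensional subspace. A short deterministic sequence of steps then leads into the basin.

**The positive result.** We confine the iterates to a region of bounded curvature and bound the measure of the initial points that linger near a saddle. This follows the pull-back idea of [8], combined with invariant cones and a two-trajectory comparison as in [11].

## 3 The attracting orbit and proof of Theorem 2.1

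### 3.1 The linearized iteration

**Lemma 3.1.** *Let $Z$ be regular and write $E=E(Z)$.*

1. *For $W\in T_Z$, put $\dot P=P^\perp WZ^\dagger+Z^\dagger WP^\perp$. Then*
$$D\Phi(Z)W=D\mathcal R(Y)\big(\rho W-\alpha\mathcal P_Z\mathcal BW+\alpha\dot PEP^\perp+\alpha P^\perp E\dot P\big). \tag{5}$$
*In an eigenbasis of $Y$, the map $D\mathcal R(Y)$ multiplies the entries $(i,j)$ and $(j,i)$ by $1$ if $\lambda_i,\lambda_j>0$, by $\lambda_i/(\lambda_i-\lambda_j)$ if $\lambda_i>0\ge\lambda_j$, and by $0$ if $\lambda_i,\lambda_j\le0$.*

2. *If all principal angles between the column spaces of $Z$ and $\Phi(Z)$ are less than $\pi/2$, then $D\mathcal R(Y)$ maps $T_Z$ onto $T_{\Phi(Z)}$.*

3. *Suppose $Z$ and $E$ are block diagonal, and $Z$ equals $\sigma[u]$ in one block. Let $u,u'$ be unit vectors in that block at angle $\psi<\pi/2$, let $\sigma,\sigma'>0$, and suppose*
$$\alpha Eu=\frac{\sigma'}{\cos\psi}u'-(\rho\sigma+\sigma'\tan^2\psi)u. \tag{6}$$
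*Then this block of $\Phi(Z)$ is $\sigma'[u']$. Let $w$ lie in another block, where $Z=0$ and $E=A$. Then the terms of (5) other than $\mathcal P_Z\mathcal BW$ send $[w,u]$ to $[w',u']$, where*
$$w'=\cos\psi\Big(\rho+\frac{\sigma'}\sigma\tan^2\psi+\frac\alpha\sigma A\Big)w. \tag{7}$$

The proof is in Appendix A. The first assertion of part 3 does not use regularity.

Fix $\psi>0$ so small that
$$\mu:=\cos\psi\,(\rho+\tan^2\psi)<1 .$$

### 3.2 Stage 1: a periodic orbit

Let $r=4$, and work in the 20-dimensional orthogonal sum
$$V_b=\operatorname{range}(X)\oplus V_1\oplus V_2\oplus\mathbb Re_+\oplus\mathbb Re_-,\qquad V_1=\mathbb R^2,\quad V_2=\mathbb R^{12}.$$
The index $k$ is taken modulo 12.

In $V_1$, let $u_k=(\cos\frac\psi2,(-1)^k\sin\frac\psi2)$ and $R=\operatorname{diag}(1,-1)$, so that $Ru_k=u_{k+1}$.

In $V_2$, choose a basis of unit vectors $v_0,\dots,v_{11}$ with all pairwise inner products equal to $\cos\psi$. Let $v_0^*,\dots,v_{11}^*$ be the dual basis. Let $R_k$ exchange $v_j$ and $v_{j+1}$ for every $j\equiv k\pmod 2$. Then $R_k$ is a symmetric orthogonal matrix that depends only on the parity of $k$, and $R_kv_k=v_{k+1}$.

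We use the scales
$$s_1=\nu^2,\qquad s_2=\nu^3,\qquad s_3=\nu^4,\qquad 0<t<s_3,$$
where $\nu$ is small and $t$ is chosen after $\nu$. Define two windows, $I^+=\{0,\dots,5\}$ and $I^-=\{6,\dots,11\}$. Set $\sigma_k^\pm=t$ for $k\in I^\pm$, and $\sigma^\pm_k=s_3$ otherwise. The intended orbit is
$$\bar Z_k=s_1[u_k]+s_2[v_k]+\sigma_k^+[e_+]+\sigma_k^-[e_-].$$

Write $T_k=T_{\bar Z_k}$, $\Delta_k=X-\bar Z_k$ and $\Omega=\operatorname{span}\{\Delta_k\}$. The $\Delta_k$ are linearly independent, and
$$T_k\cap\Omega=\{0\}. \tag{8}$$
Indeed, $X$ and the $[v_l^*]$ with $l\ne k$ are normal at $\bar Z_k$. If $\sum_lc_l\Delta_l\in T_k$, pairing with these matrices gives $\sum_lc_l=0$ and $c_l=0$ for $l\neq k$.

**Lemma 3.2.** *There is a self-adjoint $\mathcal B_0$ on $\mathbb S(V_b)$, with $\|\mathcal B_0\|=O(\nu)$, for which $\Phi(\bar Z_k)=\bar Z_{k+1}$ for all $k$. It commutes with conjugation by the reflection $e_+\mapsto-e_+$, and it depends continuously on $t\in[0,s_3]$. The implied constant depends only on $\alpha$.*

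*Proof.* Put $\omega=\rho+\tan^2\psi$ and
$$F_k=\frac1\alpha\sum_\pm(\sigma^\pm_{k+1}-\rho\sigma_k^\pm)[e_\pm].$$
Define
$$J_k=\frac{s_1}\alpha\Big(\frac R{\cos\psi}-\omega I_{V_1}\Big)+\frac{s_2}\alpha\Big(\frac{R_k}{\cos\psi}-\omega I_{V_2}\Big)+F_k-\frac1{s_2}\sum_{l\ne k}\langle F_k,\bar Z_l\rangle[v_l^*].$$
The last sum is normal at $\bar Z_k$ and has norm $O(s_3^2/s_2)$. By (6), it suffices to arrange $\mathcal B_0\Delta_k=J_k$.

Define $L\Delta_k=J_k$ on $\Omega$, and $L=0$ on $\Omega^\perp$. For all $k,l$ we have $u_l^\top Ru_l=v_l^\top R_kv_l=\cos\psi$. Hence $\langle J_k,\Delta_l\rangle$ takes the same value for all $k\ne l$. So $\Pi L\Pi$ is self-adjoint, where $\Pi$ projects onto $\Omega$. The self-adjoint operator $\mathcal B_0=L+L^*-\Pi L\Pi$ therefore agrees with $L$ on $\Omega$.

To bound $L$, inspect the block on $\operatorname{range}(X)$, the off-diagonal entry on $V_1$, and the block on $V_2$. This gives
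$$\Big\|\sum c_k\Delta_k\Big\|\gtrsim\Big|\sum c_k\Big|+s_1\Big|\sum(-1)^kc_k\Big|+s_2\|c\|_2 .$$
The definition of $J_k$ gives
$$\Big\|\sum c_kJ_k\Big\|\lesssim s_1\Big|\sum c_k\Big|+s_2\Big|\sum(-1)^kc_k\Big|+s_3\|c\|_2 .$$
Thus $\|L\|\lesssim s_1+s_2/s_1+s_3/s_2=O(\nu)$. The symmetry and continuity follow from the formulas. ∎

### 3.3 Stage 2: stabilization

The orbit is so far unstable. The next lemma supplies the controller. Its gains must be symmetric, because they will be blocks of $E(\bar Z_k)$.

**Lemma 3.3.** *Let $\mathcal E$ be a Euclidean space. Write $w=(p,q_1,q_2,q_1',q_2')\in\mathcal E^5$, and let $\iota$ embed $\mathcal E$ as the first factor. Consider the linear system*
$$x(k+1)=D_kx(k)+B_kp(k),\qquad w(k+1)=\iota C_kx(k)+\Gamma_kw(k), \tag{9}$$
*where $x(k)$ lies in a Euclidean space that may depend on $k$. Suppose $C_1$ is injective and $B_4$ is surjective. Then there are symmetric $\Gamma_0,\dots,\Gamma_5$ for which every solution vanishes at time $6$. Their norms are bounded in terms of $\|C_1^\dagger\|$, $\|B_4^\dagger\|$ and the norms of $D_k,B_k,C_k$ for $1\le k\le4$.*

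*Proof.* Put $q=(q_1,q_2)$ and $q'=(q_1',q_2')$. Each off-diagonal block named below comes with its transpose, and all other blocks are zero.

- Take $\Gamma_0=0$. Then $q(1)=q'(1)=0$.
- Let $\Gamma_1$ have identity blocks from $p$ to $q_1$ and to $q_1'$. Then $p(2)=C_1x(1)$.
- Let $\Gamma_2$ be the identity on $q_1,q_1'$, with identity blocks from $p$ to $q_2$ and to $q_2'$. Then $q(3)=q'(3)=\zeta:=(p(1),C_1x(1))$. Since $C_1$ is injective, $x(3)$ and $x(4)$ are linear functions of $\zeta$. They do not depend on the later gains.
- Let $\Gamma_3$ be the identity on $q'$, with a block $M$ from $q$ to $p$. Choose $M$ so that $p(4)=C_3x(3)+M\zeta$ equals $-B_4^\dagger D_4x(4)$. Then $x(5)=0$.
- Let $\Gamma_4$ have a block $M'$ from $q'$ to $p$, with $M'\zeta=-C_4x(4)$. Then $p(5)=0$.
- Take $\Gamma_5=0$. Then $x(6)=0$ and $w(6)=0$. ∎

**Proposition 3.4.** *For small $\nu$ and then small $t$, there is a space $V\supset V_b$ of dimension $1070$ and a self-adjoint $\mathcal B_c$ on $\mathbb S(V)$ for which $(\bar Z_k)$ is an attracting orbit. Moreover, $\|\mathcal B_c\|=O(\nu)$ and $\|\mathcal B_cX\|=O(s_1)$.*

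*Proof.* Split $\mathbb S(V_b)=\mathcal E^+\oplus\mathcal E^-$ orthogonally, where $\mathcal E^-=\{[v,e_+]:v\perp e_+\}$. Put $T_k^\pm=T_k\cap\mathcal E^\pm$. By the reflection symmetry, the linearization from Stage 1 splits into maps $D_k:T_k^\pm\to T_{k+1}^\pm$. Let $Q=I-\Pi$. It preserves $\mathcal E^\pm$, since $\Omega\subset\mathcal E^+$.

*The operator.* Let $\mathcal W^\pm$ be a copy of $(\mathcal E^\pm)^5$, and set $V=V_b\oplus\mathcal W^+\oplus\mathcal W^-$. Its dimension is $20+5\cdot210$. Define
$$L_1W=\nu[\iota QW,e_\pm]\quad(W\in\mathcal E^\pm),\qquad L_2\Delta_k=A_k^+\oplus A_k^- .$$
Here $A_k^\pm\in\mathbb S(\mathcal W^\pm)$ will be chosen below, with $A_k^\pm=0$ for $k\notin I^\pm$. Extend all operators by zero on the orthogonal complements of their domains, and set
$$\mathcal B_c=\mathcal B_0+L_1+L_1^*+L_2+L_2^* .$$
The new terms change $E(\bar Z_k)$ only by the normal matrix $A_k^+\oplus A_k^-$. So $(\bar Z_k)$ is still an orbit.

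*The linearization.* The range of $L_2$ is normal, so $L_2+L_2^*$ contributes nothing to the term $\mathcal P_Z\mathcal BW$ in (5). Fix a sign. By (5) and (7), tangent vectors $x+[w,e_\pm]$ with $x\in T_k^\pm$ and $w\in\mathcal W^\pm$ are mapped to vectors of the same form. They evolve by (9), with
$$B_k=-2\alpha\nu\,D\mathcal R(Y_k)\mathcal P_{\bar Z_k}Q,\qquad C_k=-\alpha\nu\,Q|_{T_k^\pm},\qquad \Gamma_k=\rho I+\frac{\alpha}{\sigma_k^\pm}A_k^\pm .$$
By (8), $C_k$ is injective. Taking adjoints and using Lemma 3.1(2), we see that $B_k$ maps onto $T_{k+1}^\pm$.

Apply Lemma 3.3 in the window $I^\pm$. Realize the resulting gains by
$$A_k^\pm=\frac t\alpha(\Gamma_k-\rho I),\qquad k\in I^\pm.$$
Both subsystems are then annihilated within one period.

*The gains stay bounded as $t\to0$.* Consider the four middle steps of each window.

In $I^+$, the tiny eigenvalue belongs to $e_+$. Matrices in $\mathcal E^+$ are block diagonal with respect to $\mathbb Re_+$ and its complement. For them, $\dot P$ and $D\mathcal R(Y_k)$ do not involve this eigenvalue.

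In $I^-$, the tiny eigenvalue belongs to $e_-$. For $W=[v,e_+]$ we have $\dot P=[P^\perp v,e_+]/s_3$. The multipliers of $D\mathcal R(Y_k)$ on $\mathcal E^-$ are $1$ or $s_3/(s_3+s_i\tan^2\psi)$ with $i=1,2$. Again $t$ does not appear.

In both cases $D_k,B_k,C_k$ extend continuously to $t=0$. The spaces $T_k$ do not depend on $t$, and (8) holds at $t=0$, so the limits of $C_k$ and $B_k$ are still injective and surjective. Hence the gains are bounded, and $A_k^\pm\to0$ as $t\to0$ with $\nu$ fixed.

*The remaining directions.* These are the vectors $[w,z]$, where $w\in\mathcal W^\pm$ and $z$ is one of $u_k,v_k,e_\mp$. By (7), their multipliers are
$$\mu I+\frac{\alpha\cos\psi}{s_i}A_k^\pm\quad(i=1,2),\qquad\text{and}\qquad\rho I+\frac\alpha{s_3}A_k^\pm .$$
For the last one, we used that $A_k^\pm=0$ whenever $\sigma_k^\mp=t$. All of these are strict contractions for small $t$, so the orbit is attracting.

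Finally, for small $t$ we have $\|\mathcal B_c\|=O(\nu)$ and $\mathcal B_cX=\mathcal B_c\Delta_0+\mathcal B_c\bar Z_0=O(s_1)$. ∎

### 3.4 Proof of Theorem 2.1

From now on, write $X_c$ for the rank-four projector above. In suitable coordinates,
$$X=X_c+\sum_{i=1}^{r-4}[x_i],$$
where the $x_i$ are orthonormal and orthogonal to $V$. Let $\mathcal Q_1$ be the orthogonal projection onto the span of the $[v,x_i]$ with $v\in V$. Put $b=\delta/10$ and $\mathcal B=\mathcal B_c+b\mathcal Q_1$. For small $\nu$ we have $\|\mathcal B\|\le\delta$, and
$$\hat Z_k=\bar Z_k+\sum_i[x_i]$$
is an orbit. It lies within $O(\nu^2)$ of the spurious point $X-X_c$, and $\|\hat Z_k-X\|\ge\|X_c\|=2$.

By (5), the tangent directions not covered by Proposition 3.4 split into three invariant families.

- The directions $[x_i,x_j]$ have multiplier $\rho$.
- The directions $[w,z]$, with $z$ a column and $w$ orthogonal to $V$ and to all $x_i$, have multiplier $\mu$ or $\rho$.
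- In the directions $[v,x_i]$, the vector $v\in V$ is multiplied by $(\rho-\alpha b)I+\alpha P^\perp EP^\perp$, and then by a matrix of norm at most one. The eigenvalues of $E(\hat Z_k)$ lie in $[-O(\nu),1]$, so this is a strict contraction.

Hence the orbit is attracting. ∎

## 4 Proofs of Theorem 2.2 and Theorem 2.3

### 4.1 Proof of Theorem 2.2

**Step 1: The operator.** Keep the notation of Section 3.4, and write $x=x_1$ and $x'=x_2$. Take five further orthonormal vectors $p_1,\dots,p_5$. Let $\mathcal L$ be the orthogonal complement of $V$, the $x_i$ and the $p_i$. Set
$$V_0=\operatorname{span}\big(\{p_1,\dots,p_5\}\cup\{x_i:i\ne2\}\big).$$
This space has dimension $r$. Let $P_0$ be its projector. Let $\mathcal Q_2$ project onto the span of the $[v,w]$ with $v\in V_0$ and $w\in\mathcal L$. Let $z_1,\dots,z_4$ be the columns $u_0,v_0,e_+,e_-$ of $\bar Z_0$.

The numbers $\tau_j=j\rho^{j-1}/(1+\dots+\rho^{j-1})$ satisfy $1=\tau_1>\tau_2>\tau_3>0$. Choose $c_1=\dots=c_4\in(\tau_2,\tau_1)$ and $c_5\in(\tau_3,\tau_2)$. For a small $a>0$, put
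$$\sigma_*=\alpha a\big(2\rho-c_5(1+\rho)\big)>0 .$$

We also need a matrix $M_c\in\mathbb S(V)$ of norm $O(\nu)$ such that
$$\alpha\mathcal P_{\bar Z_0}(X_c+\mathcal B_cX_c+M_c)=\bar Z_0,\qquad\langle M_c,\Delta_k\rangle=0\ \text{ for all }k. \tag{10}$$
The matrix $\bar Z_0/\alpha-\mathcal B_cX_c$ has norm $O(s_1)$ and satisfies the first condition. Add a multiple of $X_c$, of size $O(s_1)$, to make it orthogonal to $\Delta_0$. Its inner products with the other $\Delta_l$ are then $O(s_1^2)$. Remove them with multiples of $[v_l^*]$, of size $O(s_1^2/s_2)=O(\nu)$. All these corrections are normal at $\bar Z_0$, so (10) holds. Put $M=M_c-\langle M_c,X_c\rangle[x']$.

For symmetric matrices $A,A'$, let $A\odot A'$ be the self-adjoint operator $W\mapsto\langle A,W\rangle A'+\langle A',W\rangle A$. Define

$$\begin{aligned}\mathcal B={}&\mathcal B_c+b\mathcal Q_1-b\mathcal Q_2+a\,I_{\mathcal L}\odot(aI_{\mathcal L}-[x'])+a\sum_{i=1}^5[p_i]\odot([x]-c_i[x'])\\&-\frac1{\sigma_*}[p_5]\odot M+\kappa\,([x']-[x])\odot\Big([p_5,x']+\sum_{i=1}^4[p_i,z_i]\Big).\end{aligned} \tag{11}$$

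The parameters $a,\nu,t,\kappa$ are chosen small, in this order and independently of $n$. In particular, we require $ar<b$ and $2\alpha a^2r<\rho$.

The terms not containing $I_{\mathcal L}$ have total norm at most $\delta/2$. The remaining term has quadratic form $2a^2\tau^2-2a\tau W_{x'x'}$, where $\tau=\langle I_{\mathcal L},W\rangle$. This is at least $-\frac12\|W\|^2$, so $I+\mathcal B\succeq0$. If $W$ has rank at most $q$, then $|\tau|\le\sqrt q\|W\|$. So the $(q,\delta)$-RIP holds for small $a$.

The operator (11) commutes with the orthogonal transformations of $\mathcal L$. The iterates are supported on the sum of $\mathcal L^\perp$ and the projection of the initial column space onto $\mathcal L$. Thus, for every $n$, the dynamics is that of one fixed problem with $\dim\mathcal L=r$. Only the law of $Z_0$ depends on $n$.

The sequence $(\hat Z_k)$ is still an orbit, because the new terms vanish on $X-\hat Z_k=\Delta_k$. When $\kappa=0$, each $\odot$-product has a normal factor and does not affect (5). The term $-b\mathcal Q_2$ only changes some multipliers from $\rho$ to $\rho+\alpha b<1$. Hence the orbit is attracting, and a fixed neighborhood of it lies in its basin for all small $\kappa$.

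**Step 2: A path from $V_0$ into the basin.** We claim that, for a fixed small $\kappa>0$, the basin contains every sufficiently small $Z\in\mathcal M_r$ whose column space is sufficiently close to $V_0$.

Formula (3) is continuous in the pair $(Z,P)$, and it makes sense at $(0,P_0)$. Let $Z^{(1)},Z^{(2)},\dots$ be the iterates of this pair. It suffices to show that they are regular and enter the basin. For the iterates below, the columns $x_i$ with $i\neq2$ stay fixed, with positive eigenvalues.

*First iterate.* The space $V_0$ is invariant under $E(0)$. On it, $E(0)$ is diagonal, with entries $1$ on the $x_i$ and $a(1-c_i)>0$ on the $p_i$. So $Z^{(1)}=\alpha E(0)|_{V_0}$.

*Second iterate.* For $i\le4$, the matrix $Y$ has the block
$$\begin{pmatrix}\alpha a(2\rho-c_i(1+\rho))&\alpha^2\kappa\\ \alpha^2\kappa&0\end{pmatrix}$$
on $\operatorname{span}(p_i,z_i)$. Its upper left entry is negative. As $\kappa\to0$, its positive eigenvalue tends to $0$ and the corresponding eigenvector tends to $z_i$.

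The block on $\operatorname{span}(p_5,x')$ has the same form, with upper left entry $\sigma_*$. Its positive eigenvalue tends to $\sigma_*$. The eigenvector is $p_5\cos\phi+x'\sin\phi$, with $0<\phi=O(\kappa)$.

*Third iterate.* Both $Z^{(2)}$ and $E(Z^{(2)})$ leave $V\oplus\operatorname{span}(p_1,\dots,p_4)$ and $\operatorname{span}(p_5,x')$ invariant.

Since $Z^{(2)}_{p_5p_5}\to\sigma_*$, the block of $E(Z^{(2)})$ on $V$ tends to $X_c+\mathcal B_cX_c+M_c$. By (10), the restriction of $Z^{(3)}$ to the first invariant space tends to $\bar Z_0$.

On the second invariant space, use the basis formed by the current column and its rotation by $\pi/2$. As $1-Z^{(2)}_{xx}=\rho^2+O(a^2)$, the upper left entry of $Y$ tends to
$$\alpha a\big(3\rho^2-c_5(1+\rho+\rho^2)\big)+O(a^3)<0 .$$
The off-diagonal entry is
$$\alpha E_{p_5x'}\cos2\phi+\tfrac\alpha2(E_{x'x'}-E_{p_5p_5})\sin2\phi .$$
Both terms are positive and $O(\kappa)$. So the new column tends to $x'$, and its eigenvalue tends to $0$.

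*Later iterates.* Now the block of $Z^{(3)}$ on $\operatorname{span}(p_1,\dots,p_5)$ tends to zero, and the forcing by $M$ disappears. Therefore
$$Z^{(4)}\to\bar Z_1+\sum_ih_i[x_i]\qquad(\kappa\to0),$$
with all $h_i>0$. From this limit, the iteration with $\kappa=0$ follows $(\bar Z_k)$ on $V$ and maps $h_i$ to $\rho h_i+\alpha$. It is regular and converges to $(\hat Z_k)$. By continuity over finitely many steps, the trajectory with a small $\kappa>0$ enters the fixed neighborhood from Step 1. This proves the claim.

**Step 3: The random initialization jumps to $V_0$.** Both initializations have the form $U\Sigma U^\top$, with $U$ uniform and independent of $\Sigma$. In the Gaussian case, $\Sigma\to\lambda I$ in probability.

The components in $\mathcal L^\perp$ of the columns of $\sqrt n\,U$ converge in law to independent standard Gaussian vectors $\xi_1,\dots,\xi_r$. By Skorokhod's representation, we may assume that these components and $\Sigma$ converge almost surely. In the reduced problem, $Z_0$ then tends to $\sum_j\sigma_j(0)[w_j]$, where $w_1,\dots,w_r$ is an orthonormal basis of $\mathcal L$.

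For $Z$ supported on $\mathcal L$ with trace $m$, the matrix $E(Z)$ is block diagonal. It equals $-(a+2a^2m)I$ on $\mathcal L$, and
$$E_m:=E(0)|_{\mathcal L^\perp}+am[x']$$
on $\mathcal L^\perp$. So, while they remain positive, the limiting eigenvalues obey
$$\sigma_j(k+1)=\rho\sigma_j(k)-\alpha(a+2a^2m_k),\qquad m_k=\sum_j\sigma_j(k). \tag{12}$$

If they all start at $\lambda$, their common value satisfies $\sigma(k+1)=(\rho-2\alpha a^2r)\sigma(k)-\alpha a$. Outside a countable set of $\lambda$, there is a time $K$ with $\sigma(K)>0>\sigma(K+1)$. The same $K$ works for all $j$ when the initial eigenvalues are close enough to such a $\lambda$. Assume this from now on.

Up to time $K$ the limiting trajectory is regular. So we may propagate the $O(n^{-1/2})$ components by (5) and (7), with $\psi=0$. At time $K$, write
$$Y=\begin{pmatrix}A&B^\top\\B&0\end{pmatrix}$$
relative to the column space and its complement. By (12), $A$ tends to a negative definite matrix. The $j$-th column of $\sqrt nB$ tends to a positive multiple of $N_j\xi_j$, where
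$$N_j=\big(E_{m_K}+(a+2a^2m_K)I+b\sigma_j(K)P_0\big)\prod_{k<K}\big(\sigma_j(k)(\rho I+\alpha bP_0)+\alpha E_{m_k}\big),$$
with later factors on the left. Each factor preserves $V_0$ and its orthogonal complement $V_0'$ in $\mathcal L^\perp$, and is diagonal and positive on $V_0$. In particular, the $N_j\xi_j$ are almost surely linearly independent.

For large $n$, the restriction of $Y$ to the sum of the column space and $\operatorname{range}(B)$ therefore has $r$ positive and $r$ negative eigenvalues. The negative eigenspace tends to $\mathcal L$. It follows that
$$Z_{K+1}\to0,\qquad\operatorname{range}(Z_{K+1})\to\operatorname{span}(N_1\xi_1,\dots,N_r\xi_r). \tag{13}$$
By Step 2 and Fatou's lemma, $\liminf\pi_n$ is at least the probability that (13) holds with a limit in a fixed open neighborhood of $V_0$.

For part 1, take a nonexceptional $\lambda\in(C_1,C_2)$. With positive probability, $\Sigma$ is close to $\lambda I$ and $(\xi_j)$ is close to a basis of $V_0$. On this event the limit lies in the required neighborhood.

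For part 2, all the $N_j$ equal one matrix $N$. With $c,C>0$ independent of $\lambda$,
$$\big\|N|_{V_0'}\big\|_{\rm op}\,\big\|(N|_{V_0})^{-1}\big\|_{\rm op}\le C\prod_{k<K}\frac{(\rho+\alpha ar)\sigma(k)+C}{(\rho+\alpha b)\sigma(k)+c}.$$
The factors are uniformly bounded. Since $ar<b$, they are below a fixed constant less than one whenever $\sigma(k)$ is large. Only a bounded number of steps have $\sigma(k)$ in a given bounded interval, and $K\to\infty$ as $\lambda\to\infty$. So the product tends to zero, and the limit in (13) tends to $V_0$ in probability as $\lambda\to\infty$.

The statement about short intervals follows from the continuity of $N_j$ in $\Sigma$. ∎

### 4.2 Proof of Theorem 2.3

Let $T$ have the $(2,\delta)$-RIP. Polarization gives $|\langle[u],\mathcal B[v]\rangle|\le\delta$ for unit vectors $u,v$. Hence $\|\mathcal BW\|_{\rm op}\le\delta\|W\|_*$, where $\|\cdot\|_*$ is the nuclear norm. Write
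$$w=\operatorname{tr}(X-Z),\qquad \mathcal V(Z)=\mathcal P_Z\big(X-Z+\theta wI+\mathcal B(X-Z)\big),$$
so that $\Phi(Z)=\mathcal R(Z+\alpha \mathcal V(Z))$. Let $X_1$ and $X_2$ be the compressions of $X$ to the column space of $Z$ and to its complement. All constants are independent of $n$. We choose $\alpha$ first, then a threshold $\eta$, and then $\delta\le\eta$.

**Step 1: The boundary is repelling.** Let $\sigma=\lambda_r(Z)$ and $\varphi=\sigma+w/r$. Put
$$\varphi_0=\min\Big\{C_1-C_2+\frac{\operatorname{tr}X}r,\ \frac{d_r}{2r}\Big\},\qquad\sigma_0=\min\Big\{C_1,\ \frac{\theta r\varphi_0}{2(1+\theta r)}\Big\}.$$
For $\delta\le1/(4r)$, we have $f_\theta(Z)\ge\frac14\|Z-X\|^2$ and $f_\theta(Z_0)\le C_0$ for a constant $C_0$. So every initial point lies in the bounded set
$$\mathcal K=\{Z\in\mathcal M_r:\ f_\theta\le C_0,\ \varphi\ge\varphi_0,\ \sigma\ge\sigma_0\}.$$

On the $\sigma_0/3$-neighborhood of $\mathcal K$, the $r$ largest eigenvalues are separated from the others. By the Riesz integral formula, $\mathcal R$ and the associated projector have derivatives of each order bounded independently of $n$. Their $j$-th derivatives along a line have rank at most $(j+1)r$, as one sees from a local factorization.

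Extend $\mathcal V$, $\Phi$ and $f_\theta$ to a neighborhood of $\mathcal K$ by composing with $\mathcal R$. Their first two derivatives are then bounded by a constant. For small $\alpha$ and $Z\in\mathcal K$, Taylor's formula gives
$$\Phi(Z)=Z+\alpha \mathcal V(Z)+O(\alpha^2),\qquad f_\theta(\Phi(Z))\le f_\theta(Z)-\tfrac\alpha2\|\mathcal V(Z)\|^2. \tag{14}$$
Also, $D\Phi(Z):T_Z\to T_{\Phi(Z)}$ has singular values in $[\frac12,\frac32]$.

Let $\ell=\operatorname{tr}X_2$. Then $\lambda_{\min}(X_1)\ge\max\{0,d_r-\ell\}$, by Weyl's inequality applied to $X^{1/2}PX^{1/2}=X-X^{1/2}P^\perp X^{1/2}$. Interlacing and (14) give, for the next iterate,
$$\sigma'\ge\rho\sigma+\alpha\big(\lambda_{\min}(X_1)+\theta w\big)-C\alpha\delta,\qquad w'=\rho w+\alpha(\ell-r\theta w)+O(\alpha\delta+\alpha^2).$$
The terms containing $\theta$ cancel in $\varphi'=\sigma'+w'/r$. Using $w\ge r(\varphi_0-\sigma)$ in the bound for $\sigma'$, we obtain
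$$\varphi'\ge\rho\varphi+\frac{\alpha d_r}r-C\alpha(\delta+\alpha),\qquad\sigma'\ge\big(1-\alpha(1+\theta r)\big)\sigma+\alpha\theta r\varphi_0-C\alpha\delta .$$
Thus $\mathcal K$ is invariant for small $\alpha$ and $\delta$.

**Step 2: The saddles have a spectral gap.** Let $\mathcal H_Z$ be the self-adjoint operator that vanishes on the normal space and acts on $T_Z$ by
$$\mathcal H_ZW=W+\theta(\operatorname{tr}W)P-NWZ^\dagger-Z^\dagger WN,\qquad N=P^\perp(X+\theta wI)P^\perp .$$
It is bounded and Lipschitz on $\mathcal K$. Suppose $\|\mathcal V(Z)\|\le\eta$. Differentiating as in (5) gives
$$D\mathcal V(Z)=-\mathcal H_Z+O(\eta),\qquad D\Phi(Z)=\mathcal P_Z-\alpha\mathcal H_Z+O(\eta). \tag{15}$$

At $Z=X$ we have $\mathcal V=0$ and $\mathcal H_X\succeq I$ on $T_X$. So, for small $\eta$, the map $\Phi$ contracts the distance to $X$ by the factor $1-\alpha/2$ in a ball of radius $R_0=c\alpha\le1$. It remains to bound the time needed to reach this ball. Define the slow set
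$$\mathcal S=\{Z\in\mathcal K:\|\mathcal V(Z)\|\le\eta,\ \|Z-X\|>R_0\}.$$

Let $Z\in\mathcal S$ have positive eigenvalues $\sigma_i$. The eigenvalues of $\mathcal H_Z$ on $T_Z$ are among $1$, $1+\theta r$ and the numbers
$$\frac{(\sigma_i-\theta w)-\lambda_j(X_2)}{\sigma_i}, \tag{16}$$
and all the numbers (16) occur. The bound on $\mathcal V(Z)$ gives
$$P^\perp XP=O(\eta),\qquad Z=X_1+\theta wP+O(\eta).$$
So the spectrum of $X_1\oplus X_2$ is within $O(\eta)$ of that of $X$. Each numerator in (16) is therefore within $O(\eta)$ of a difference of two eigenvalues of $X$. Consequently there is $\gamma>0$, independent of $\eta$, such that $\mathcal H_Z$ has no eigenvalue in $(-2\gamma,-\gamma)$ once $\eta$ is small.

Moreover, some eigenvalue is at most $-2\gamma$. If $X_2$ has an eigenvalue near some $d_j$, then $X_1$ has one near zero, and (16) supplies it. Otherwise $X_2=O(\eta)$, so $Z-X=\theta wP+O(\eta)$. Taking traces gives $w=O(\eta)$, and so $\|Z-X\|=O(\eta)$. This contradicts $Z\in\mathcal S$ for small $\eta$.

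Let $\mathcal U_Z\ne0$ be the spectral projector of $\mathcal H_Z$ for the eigenvalues at most $-2\gamma$. It is Lipschitz on $\mathcal S$, because two spectral projectors for a common gap of width $\gamma$ differ by at most $C/\gamma$ times the difference of the operators [6].

**Step 3: Two trajectories cannot both stay slow.** Suppose $Z_k,Z_k'\in\mathcal S$ for $0\le k\le\tau$, and put $W_k=Z_k'-Z_k$. Set
$$y_k=\|\mathcal U_{Z_k}W_k\|,\qquad y_k'=\|(I-\mathcal U_{Z_k})W_k\| .$$
We claim that
$$y_0'\le y_0\ \text{ and }\ \|W_0\|\le6\eta/\gamma\quad\Longrightarrow\quad y_0\le(1+\alpha\gamma)^{-\tau}. \tag{17}$$

Assume the two hypotheses hold at time $k<\tau$. By (15) and the Lipschitz bound on $\mathcal U_Z$,
$$y_{k+1}\ge(1+2\alpha\gamma-C\eta)y_k,\qquad y_{k+1}'\le(1+\alpha\gamma+C\eta)y_k .$$
For small $\eta$, this gives $y'_{k+1}\le y_{k+1}$ and $y_{k+1}\ge(1+\alpha\gamma)y_k$. Again by (15),
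$$2\eta\ge\|\mathcal V(Z_k')-\mathcal V(Z_k)\|\ge\gamma y_k .$$
So $\|W_k\|\le3\eta/\gamma$ and $\|W_{k+1}\|\le6\eta/\gamma$. Thus the hypotheses propagate, and (17) follows from $y_\tau\le1$.

**Step 4: Pulling back to the initialization.** We use two lemmas, both proved in Appendix A.

**Lemma 4.1.** *The general random distribution is the law of $\Psi(g)$, where $g$ is a standard Gaussian vector in $\mathbb R^D$ and $D=nr+r$. There is $\Lambda$ with $D\le\Lambda\le(n/p)^C$ such that, with probability at least $1-p/2$, the point $g$ is good in the following sense. The first two derivatives of $\Psi$ are bounded by $\Lambda$ within distance $1/\Lambda$ of $g$, and $D\Psi(g)$ has a right inverse on $T_{\Psi(g)}$ of norm at most $\Lambda$.*

**Lemma 4.2.** *Let $A\subset\mathbb R^D$ be Borel, $0<h\le D^{-1/2}$ and $\omega>0$. Suppose each $g\in A$ has a unit vector $v$ with this property: any two points of $A$ that lie within distance $h$ of $g$ and differ by a multiple of $v$ are at most $\omega$ apart. Then $A$ has standard Gaussian measure at most $eD\omega/h$.*

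Put $\Psi_k=\Phi^k\circ\Psi$. Let $A_{k,\tau}$ be the set of good $g$ whose iterates lie in $\mathcal S$ at all times $k,\dots,k+\tau$. Within distance $1/\Lambda$ of a good point, the chain rule gives
$$\|D\Psi_k\|\le2^k\Lambda,\qquad\|D^2\Psi_k\|\le C4^k\Lambda^2 .$$

Fix $g\in A_{k,\tau}$. By Step 1 and Lemma 4.1, there is a unit vector $v$ such that $D\Psi_k(g)v$ lies in the range of $\mathcal U_{\Psi_k(g)}$ and has norm $\chi\ge2^{-k}/\Lambda$. Take $h=c\,8^{-k}\Lambda^{-3}$, with $c$ small in terms of $\eta$.

Suppose $g'$ and $g'+sv$ belong to $A_{k,\tau}$ and lie within distance $h$ of $g$. Their images under $\Psi_k$ differ by $sD\Psi_k(g)v$, up to an error of at most $|s|\chi/10$. They are at most $6\eta/\gamma$ apart, and $\|\mathcal U_{\Psi_k(g')}-\mathcal U_{\Psi_k(g)}\|\le1/10$. So (17) applies from time $k$, with $y_0\ge\frac45|s|\chi$ and $y_0'\le\frac15|s|\chi$. It gives
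$$|s|\le2^{k+1}\Lambda(1+\alpha\gamma)^{-\tau}.$$
By Lemma 4.2,
$$\mathbb P(A_{k,\tau})\le C\,16^k\Lambda^5(1+\alpha\gamma)^{-\tau}.$$

Take $\tau_k=\lceil C'(k+\log(n/p))\rceil$ with $C'$ large, so that $\sum_k\mathbb P(A_{k,\tau_k})\le p/2$. With probability at least $1-p$, every stay in $\mathcal S$ that begins at a time $k$ then lasts at most $\tau_k$ steps.

By (14), at most $K=2C_0/(\alpha\eta^2)$ iterates have $\|\mathcal V\|>\eta$. So there are at most $K+1$ stays in $\mathcal S$ before the ball of radius $R_0$ is reached. This takes at most $(C'+3)^{K+1}\log(n/p)$ steps. Step 2 completes the proof. ∎

## 5 Conclusion and future work

For Riemannian gradient descent on $\mathcal M_r$, closeness to the isometric population loss does not imply global convergence. Near a spurious critical point, arbitrarily small perturbations can create an attractor that captures a random initialization. A trace term keeps the iterates away from the boundary, and the population picture then carries over to finite samples.

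The results have the following limits.

- The counterexamples concern a constant stepsize and the nearest-point retraction onto the positive semidefinite manifold. A monotone line search excludes cycles. Truncation by largest singular values, which allows indefinite iterates, is not covered.
- The operators are adversarial and depend on $\alpha$. They do not show failure for Gaussian measurements. They show that a proof of convergence for the loss (1) must use more than the RIP.
- Failure with probability near one requires an initialization that is larger than $X$ by a constant factor depending on $\delta$ and the other fixed parameters. At other scales we obtain only a positive lower bound that is independent of $n$.
- Ranks below four are not treated in Theorem 2.1.
- The constants in Theorem 2.3 depend on the rank and the spectrum of $X$, and the constant in front of $\log n$ is large.

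## Appendix A: Proofs of auxiliary lemmas

### A.1 Proof of Lemma 3.1

1) The derivative of $P$ in the direction $W$ is $\dot P$. Differentiating $Y=\rho Z+\alpha(E-P^\perp EP^\perp)$ gives (5). The multipliers are the divided differences of the function that equals $\lambda$ near the positive eigenvalues of $Y$ and equals $0$ near the others.

2) The range of $D\mathcal R(Y)$ is $T_{\Phi(Z)}$. Its kernel consists of the matrices $N'SN'^\top$, where $N'$ is an orthonormal basis of $\ker\Phi(Z)$. Let $N$ be an orthonormal basis of $\ker Z$. The angle condition makes $N^\top N'$ invertible. So such a matrix lies in $T_Z$ only if $S=0$. The two tangent spaces have equal dimension, which proves the claim.

3) Let $\psi>0$. Let $u^\perp$ and $u''$ be the unit vectors in the plane of $u,u'$ such that $u'=u\cos\psi+u^\perp\sin\psi$ and $u''\perp u'$. The matrix $\sigma'([u']-\tan^2\psi\,[u''])$ is tangent at $\sigma[u]$. By (6), it agrees with $Y$ on $u$. A tangent matrix is determined by its action on $u$, so this is the block of $Y$. Its positive part is $\sigma'[u']$.

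For $W=[w,u]$, we have $\dot P=W/\sigma$ and $\alpha P^\perp Eu=\sigma'\tan\psi\,u^\perp$. Without the term $\mathcal P_Z\mathcal BW$, the argument of $D\mathcal R(Y)$ in (5) is
$$\big[(\rho+\alpha A/\sigma)w,\,u\big]+\frac{\sigma'}\sigma\tan\psi\,[w,u^\perp].$$
The block containing $w$ lies in $\ker Y$. So $D\mathcal R(Y)$ replaces $u$ and $u^\perp$ by their projections onto $u'$, which gives (7).

For $\psi=0$, the same computation applies with the terms containing $\tan\psi$ omitted. ∎

### A.2 Proof of Lemma 4.1

Write $g=(G,z)\in\mathbb R^{n\times r}\times\mathbb R^r$. Let $U=G(G^\top G)^{-1/2}$ and $\sigma_i=C_1+(C_2-C_1)F(z_i)$, where $F$ is the standard normal distribution function. Put $\Psi(g)=U\Sigma U^\top$.

With probability at least $1-p/2$, all of
$$\|G\|,\qquad\|G^\dagger\|,\qquad 1/F'(z_i),\qquad 1/|\sigma_i-\sigma_j|\quad(i\ne j)$$
are at most $(n/p)^C$. For $G^\dagger$, this holds because the distance from one column to the span of the others is less than $s$ with probability at most $s$. The bounds on the derivatives follow.

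For the right inverse, consider a variation $\dot G=H(G^\top G)^{1/2}$ with $U^\top H$ skew-symmetric. It gives $\dot U=H$. Taking $U^\top H=0$ produces every tangent vector of the form $KU^\top+UK^\top$ with $U^\top K=0$. Taking $H=UA$ produces $U(A\Sigma-\Sigma A)U^\top$, which covers the off-diagonal part of the remaining block. Varying $z$ covers the diagonal. In each case the required variation has norm at most $(n/p)^C$ times that of the target. ∎

### A.3 Proof of Lemma 4.2

Tile $\mathbb R^D$ by cubes of side $s=h/\sqrt D$, with a vertex at the origin. If a cube $Q$ meets $A$, choose $g\in A\cap Q$ and the corresponding $v$. The projection of $Q$ along $v$ has volume at most $\sqrt D\,s^{D-1}$. By Fubini's theorem,
$$\operatorname{vol}(A\cap Q)\le\omega\sqrt D\,s^{D-1}=\frac{D\omega}h\operatorname{vol}(Q).$$
The upper Riemann sum of the Gaussian density for this tiling is at most $(1+s)^D\le e^{h\sqrt D}\le e$. Summing over the cubes proves the lemma. ∎
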